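\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\TV}{\mathbb{TV}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1.}\ }

\title[A Short Proof of Reward Improvement in GRPO]{A Short Proof of Reward Improvement in GRPO:\\ Sharp On-Policy and Off-Policy Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a three-line proof of the policy improvement lower bound of Mroueh et al.\ for Group Relative Policy Optimization (GRPO). Their proof decomposes the error of the surrogate objective and bounds the pieces by duality. Ours uses a textbook total variation estimate, derived in one line, and the fact that dividing a nonpositive number by a standard deviation $\sigma\le1$ cannot increase it. Under the same hypotheses, it halves both penalty terms, and the resulting bound is attained with equality. We also examine two hypotheses that the original proof uses but the original statement omits. Both can be dropped when the variance regularizer is at most $1/5$, and this threshold is exact.
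\end{abstract}

\maketitle

\section{Introduction}

Group Relative Policy Optimization (GRPO) \citep{shao} trains a language model by maximizing a surrogate objective built from standardized rewards. The responses are drawn from a sampling policy $\alpha$, which may lag behind the current policy $\pi_k$. One would like the surrogate value $\cL_\alpha(\pi)$ of a candidate policy $\pi$ to certify a gain in the expected reward $J$.

The main theorem of \citet[Theorem 1]{source} is a guarantee of this kind. For rewards in $[0,1]$, it asserts at each prompt that
\begin{equation}\label{eq:source}
J(\pi)-J(\pi_k)\ \ge\ \cL_\alpha(\pi)-2\,\frac{1-\sigma}{\sigma}\,\TV(\pi,\alpha)-2\,\TV(\pi_k,\alpha),
\end{equation}
where $\sigma$ is the regularized standard deviation of the reward under $\alpha$. Its proof forms the error $\cL_\alpha(\pi)-(J(\pi)-J(\pi_k))$, rearranges it into two weighted differences of rewards, and applies Kantorovich--Rubinstein duality to each.

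There is no need to compute this error. The reward that $\pi$ gains over $\alpha$ is at most the probability mass that it moves. Gain minus mass is therefore nonpositive, and does not increase when divided by $\sigma\le1$. Written out, this observation produces the coefficient $(1-\sigma)/\sigma$ directly.

Our contributions are as follows:
\begin{itemize}
\item We prove \eqref{eq:source} with each factor $2$ replaced by $1$, under the hypotheses of the original proof (Theorem~\ref{thm:main} and Corollary~\ref{cor:on}). The whole argument consists of the change of measure \eqref{eq:change} and the two displays in Appendix~\ref{app:main}.
\item We show in Section~\ref{sec:bound} that the new constants are optimal, and that the factor $2$ matters: the right side of \eqref{eq:source} is at most $4\varepsilon$, where $\varepsilon$ is the variance regularizer.
\item We determine in Section~\ref{sec:any} the values of $\varepsilon$ for which \eqref{eq:source} holds as printed, with no implicit hypotheses.
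\end{itemize}

\section{The GRPO Surrogate Objective}\label{sec:setup}

Fix a prompt $x$ and omit it from the notation. A policy is then a probability distribution on responses, and the reward is a measurable function $r$ with values in $[0,1]$. We identify policies with their densities relative to a common dominating measure. For a language model, the integrals below are sums.

For a sampling policy $\alpha$ and a regularizer $0<\varepsilon<1$, put
\[
J(m)=\int m\,r,\qquad \mu=J(\alpha),\qquad \sigma=\sqrt{\operatorname{Var}_\alpha(r)+\varepsilon}.
\]
The GRPO advantage is $(r-\mu)/\sigma$, and the surrogate objective is
\begin{equation}\label{eq:L}
\cL_\alpha(\pi)=\E_{y\sim\alpha}\left[\frac{\pi(y)}{\alpha(y)}\,\frac{r(y)-\mu}{\sigma}\right].
\end{equation}
On-policy GRPO is the case $\alpha=\pi_k$. The total variation distance is
\[
\TV(m,\alpha)=\frac12\int|m-\alpha|=\int(m-\alpha)_+,
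\]
where the two expressions agree because $\int(m-\alpha)=0$.

\head{Hypotheses of the Original Proof}
The proof in \citet[Appendix C.1]{source} relies on two conditions. The first is the normalization $\sigma\le1$, which is imposed there explicitly. It is automatic for $\varepsilon\le3/4$, since $r^2\le r$ gives $\operatorname{Var}_\alpha(r)\le\mu(1-\mu)\le1/4$. The second is that importance sampling is valid, that is, $\pi\ll\alpha$: the policy $\pi$ puts no mass on $\{\alpha=0\}$. This is automatic for an untruncated softmax policy $\alpha$. It allows one to cancel $\alpha$ in \eqref{eq:L}, as the original proof does:
\begin{equation}\label{eq:change}
\cL_\alpha(\pi)=\int\pi\,\frac{r-\mu}{\sigma}=\frac{J(\pi)-\mu}{\sigma}.
\end{equation}

\section{Sharp Off-Policy and On-Policy Reward Improvement}

We first state the lower bound under these two conditions, and then ask when they can be removed. The proofs are in Appendix~\ref{app:proofs}.

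\subsection{Policy Improvement with Optimal Constants}\label{sec:bound}

\begin{theorem}[Sharp Lower Bound for \textbf{Off-Policy GRPO}]\label{thm:main}
Let $0\le r\le1$ and $\sigma\le1$. Every policy $\pi\ll\alpha$ and every policy $\pi_k$ satisfy
\[
\boxed{J(\pi)-J(\pi_k)\ \ge\ \cL_\alpha(\pi)-\frac{1-\sigma}{\sigma}\,\TV(\pi,\alpha)-\TV(\pi_k,\alpha).}
\]
\end{theorem}

Both penalties are nonnegative, so Theorem~\ref{thm:main} implies \eqref{eq:source}. The condition $\pi\ll\alpha$ enters only through \eqref{eq:change}. If \eqref{eq:change} is taken as the definition of the surrogate, the theorem holds for every $\pi$. Choosing $\alpha=\pi_k$ gives the on-policy statement.

\begin{corollary}[Sharp Lower Bound for \textbf{On-Policy GRPO}]\label{cor:on}
Let $0\le r\le1$ and $\sigma\le1$, with $\sigma$ computed under $\pi_k$. Every policy $\pi\ll\pi_k$ satisfies
\[
\boxed{J(\pi)-J(\pi_k)\ \ge\ \cL_{\pi_k}(\pi)-\frac{1-\sigma}{\sigma}\,\TV(\pi,\pi_k).}
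\]
\end{corollary}

Now let the prompt be random, and suppose that the hypotheses of Theorem~\ref{thm:main} hold almost surely. With $M=\big(\E_x[(1-\sigma)^2/\sigma^2]\big)^{1/2}$, averaging and the Cauchy--Schwarz inequality give
\[
\E_x\big[J(\pi)-J(\pi_k)\big]\ \ge\ \E_x\cL_\alpha(\pi)-M\big(\E_x\TV^2(\pi,\alpha)\big)^{1/2}-\E_x\TV(\pi_k,\alpha).
\]
This is the averaged bound of \citet{source}, again with both penalties halved.

\head{Equality for Verifiable Rewards}
Suppose that $r$ takes values in $\{0,1\}$. Suppose also that each of $\pi$ and $\pi_k$ is at least $\alpha$ on $\{r=1\}$ and at most $\alpha$ on $\{r=0\}$. Then $J(m)-\mu=\TV(m,\alpha)$ for $m\in\{\pi,\pi_k\}$, and both sides of Theorem~\ref{thm:main} equal
\[
\TV(\pi,\alpha)-\TV(\pi_k,\alpha).
\]
Hence neither penalty can be multiplied by a constant smaller than $1$. The condition holds for every policy proportional to $\alpha e^{\eta r}$ with $\eta\ge0$, since the normalizing constant lies in $[1,e^\eta]$. These policies include the Mirror GRPO iterates of \citet{mroueh} started at $\alpha$.

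\head{The Effect of the Factor Two}
By \eqref{eq:change} and \eqref{eq:mass} below, $\cL_\alpha(\pi)\le\TV(\pi,\alpha)/\sigma$. Also $1/\sigma\ge2(1+4\varepsilon)^{-1/2}\ge2-4\varepsilon$. The right side of \eqref{eq:source} is therefore at most
\[
\Big(2-\frac1\sigma\Big)\TV(\pi,\alpha)\ \le\ 4\varepsilon\,\TV(\pi,\alpha).
\]
Thus \eqref{eq:source} never certifies a gain above $4\varepsilon$, and it certifies no positive gain when $\sigma\le1/2$. In the equality cases above, Theorem~\ref{thm:main} certifies the entire gain.

\subsection{From Supported Policies to Arbitrary Policies}\label{sec:any}

As printed, the theorem of \citet{source} allows every $0<\varepsilon<1$ and every policy $\pi$. This includes cases with $\sigma>1$. It also includes cases in which $\pi$ puts mass on responses that $\alpha$ never produces, so that \eqref{eq:L} and \eqref{eq:change} can differ. The printed statement is false in this generality, but it is true for all small $\varepsilon$.

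\begin{proposition}[Exact Range of the Printed Bound]\label{prop:range}
Let $0\le r\le1$, and define $\cL_\alpha$ by \eqref{eq:L}.
\begin{enumerate}
\item[(a)] If $\varepsilon\le1/5$, then \eqref{eq:source} holds for all policies $\alpha,\pi_k,\pi$.
\item[(b)] For each $\varepsilon>1/5$, there is a counterexample to \eqref{eq:source}.
\item[(c)] If $\sigma>1$ and $\pi_k=\alpha$, then \eqref{eq:source} fails for every $\pi\ll\alpha$ other than $\alpha$. Such instances exist for each $\varepsilon>3/4$.
\end{enumerate}
\end{proposition}

Together with Theorem~\ref{thm:main}, this shows that \eqref{eq:source} is valid for all instances exactly when $\varepsilon\le1/5$, and for all instances with $\pi\ll\alpha$ exactly when $\varepsilon\le3/4$. The proposition is not used in the proof of Theorem~\ref{thm:main}.

\section{Related Work}

\head{Policy Improvement Bounds}
Lower bounds of the form ``surrogate minus penalty'' go back to \citet{kakade}, and were developed by \citet{schulman} and \citet{achiam}. \citet{queeney} give an off-policy version. These works must control how a change of policy affects the distribution of states. That issue is absent here, because a whole response is a single action.

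\head{Improvement Bounds for GRPO}
The closest work is \citet{source}, to which the form of the bound and the use of \eqref{eq:change} are due. \citet[Theorem 3.2]{wan} extend that bound to batches drawn partly from a replay buffer. They invoke the same duality lemma and retain the factors $2$. We know of no earlier proof by another route. Our argument shares with the original one the comparison of both $\pi$ and $\pi_k$ with $\alpha$. It replaces the error decomposition by a sign observation, and the duality lemma by the direct estimate \eqref{eq:mass}. The first change shortens the proof, and the second accounts for the better constants.

\head{Total Variation and Deficient Support}
The estimate \eqref{eq:mass} is standard; see \citet[Section 4.1]{levin} for the underlying descriptions of total variation. It is the elementary half of the duality formula, written for functions with values in $[0,1]$, and the original proof also needs only the elementary half. The bias of importance sampling on unsupported actions is analyzed by \citet{sachdeva}. Proposition~\ref{prop:range}(a) uses the same split into supported and unsupported responses.

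\section{Conclusion and Discussion}

The GRPO improvement bound follows from one fact: a policy cannot gain more reward than the probability mass that it moves. The proof also explains the two penalties. Its last step is the stronger inequality
\[
J(\pi)-J(\pi_k)\ \ge\ \sigma\cL_\alpha(\pi)-\TV(\pi_k,\alpha),
\]
in which $\sigma\cL_\alpha$ is the surrogate with centered, unscaled rewards, as in Dr.~GRPO \citep{liu}. So the term $\TV(\pi_k,\alpha)$ pays for sampling off-policy, while the term with coefficient $(1-\sigma)/\sigma$ pays only for replacing $\sigma\cL_\alpha$ by $\cL_\alpha$.

\appendix

\section{Scope and Limitations}

Like the theorem that they reprove, our results concern the unclipped, response-level surrogate with the population mean and variance. They do not cover estimation from a finite group or token-level importance ratios.

\section{Proofs of the Lower Bounds}\label{app:proofs}

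\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

Since $0\le r\le1$, every policy $m$ satisfies
\begin{equation}\label{eq:mass}
J(m)-\mu=\int(m-\alpha)\,r\ \le\ \int(m-\alpha)_+=\TV(m,\alpha).
\end{equation}
Put $t=\TV(\pi,\alpha)$. Then $J(\pi)-\mu-t$ is nonpositive, so dividing it by $\sigma\in(0,1]$ cannot increase it. Using \eqref{eq:change}, this observation, and \eqref{eq:mass} for $m=\pi_k$, in that order, we get
\[
\cL_\alpha(\pi)-\frac{1-\sigma}{\sigma}\,t
\ =\ t+\frac{J(\pi)-\mu-t}{\sigma}
\ \le\ J(\pi)-\mu
\ \le\ J(\pi)-J(\pi_k)+\TV(\pi_k,\alpha).
\]
This is the claimed inequality. \qed

\subsection{Proof of Proposition \ref{prop:range}}

We again write $t=\TV(\pi,\alpha)$.

\head{(a) Small Regularizers}
If $\varepsilon\le1/5$, then
\[
\sigma^2\ \le\ \mu(1-\mu)+\frac15\ =\ \Big(1-\frac\mu2\Big)^2-\frac54\Big(\mu-\frac45\Big)^2.
\]
Hence $\mu\le2(1-\sigma)$, and in particular $\sigma\le1$.

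Let $S=\{\alpha>0\}$ and $u=\int_{S^c}\pi$, so that $\int_S(\pi-\alpha)_+=t-u\ge0$. Definition \eqref{eq:L} reads $\sigma\cL_\alpha(\pi)=\int_S\pi\,(r-\mu)$. Therefore
\begin{align*}
\sigma\cL_\alpha(\pi)&=\int_S(\pi-\alpha)\,r+\mu u\ \le\ t-u+\mu u,\\
J(\pi)-\mu&=\sigma\cL_\alpha(\pi)+\int_{S^c}\pi\,(r-\mu)\ \ge\ \sigma\cL_\alpha(\pi)-\mu u.
\end{align*}
Applying the second estimate, then the first, and then $\mu\le2(1-\sigma)$, we obtain
\[
\cL_\alpha(\pi)-(J(\pi)-\mu)
\ \le\ (1-\sigma)\cL_\alpha(\pi)+\mu u
\ \le\ \frac{1-\sigma}{\sigma}(t-u)+\frac{\mu}{\sigma}\,u
\ \le\ 2\,\frac{1-\sigma}{\sigma}\,t.
\]
Adding \eqref{eq:mass} for $m=\pi_k$ proves \eqref{eq:source}, even with coefficient $1$ on its last term.

\head{(b) Unsupported Responses}
Take three responses, with
\[
r=(1,0,0),\qquad \alpha=\pi_k=\big(\tfrac45,\tfrac15,0\big),\qquad \pi=\big(\tfrac45,0,\tfrac15\big).
\]
The left side of \eqref{eq:source} is $0$. We have $t=1/5$ and $\cL_\alpha(\pi)=4/(25\sigma)$, so the right side is $(10\sigma-6)/(25\sigma)$. For $\varepsilon>1/5$ this is positive, because $\sigma^2=4/25+\varepsilon>9/25$.

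\head{(c) Standard Deviation Above One}
Let $\pi_k=\alpha$ and $\pi\ll\alpha$. By \eqref{eq:change}, the right side of \eqref{eq:source} minus its left side equals
\[
\frac{\sigma-1}{\sigma}\,\big(2t-(J(\pi)-\mu)\big).
\]
By \eqref{eq:mass}, the second factor is at least $t$. The product is thus positive when $\sigma>1$ and $\pi\ne\alpha$. Finally, $r=(1,0)$ and $\alpha=(\frac12,\frac12)$ give $\sigma^2=\frac14+\varepsilon$, which exceeds $1$ for each $\varepsilon>3/4$. \qed

\end{document}
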